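# A short proof of the validity of spatial subsample bootstraps for high-dimensional spatial data with irregular spacing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li and Zhang (2026) showed that their multiplier and empirical spatial subsample bootstraps approximate the law of a high-dimensional sample mean over rectangles. They assume a sub-exponential, β-mixing, nearly stationary field, nearly uniform random locations, polynomially growing dimension, and rate conditions on the domain and subsample sizes. We give a short proof of this theorem under a subset of its hypotheses. The starting point is that the mixing assumption, which limits only the volume of the index sets, already forces finite-range dependence. Once the locations are Poissonized, one moment inequality and one Stein-type lemma handle the sample mean and both bootstraps. No large-block–small-block construction, coupling, truncation or earlier central limit theorem is used, and the error bound improves. A separate argument shows that the approximation persists under a weaker form of the mixing assumption.

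*Key words and phrases:* Bootstrap, finite-range dependence, Gaussian approximation, irregularly spaced spatial data, Poissonization, Stein's method.

## 1. Introduction

Simultaneous inference on many spatial means requires the joint distribution of a long vector of dependent averages. When the locations are random, this distribution has to be approximated conditionally on the locations.

For independent vectors, Gaussian and bootstrap approximations for maxima and over rectangles were developed by Chernozhukov et al. (2013, 2017a). Fang and Koike (2021) and Chang et al. (2024) treated locally dependent sums. Kurisu et al. (2024) obtained a central limit theorem and a dependent wild bootstrap for irregularly spaced spatial data. Li and Zhang (2026), hereafter LZ, introduced the spatial multiplier subsample bootstrap (SMSB) and the spatial empirical subsample bootstrap (SESB). Their main result, Theorem 2, states that both are valid over rectangles.

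The only proof of that theorem known to us is the original one. It passes through expansions of conditional covariances, a variance consistency theorem and a Gaussian approximation for the bootstrap. It also uses a large-block–small-block argument and a spatial central limit theorem under the conditions of Kurisu et al. (2024). This description follows the main text of LZ; we have not seen their supplement.

This paper replaces those steps with three observations.

First, a finite set has zero volume, so the mixing bound of LZ applies to finite sets of every cardinality with one constant. Taking many distant translates then shows that the field is exactly $m$-dependent. This is an instance of a phenomenon discovered by Bradley (1989); see also Bradley (2005, Section 8). Kurisu et al. (2024, Remark 2.2) restrict the volume of the index sets in order to avoid it, but a volume restriction alone does not do so.

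Second, with a Poisson number of locations, the data in distant regions are independent under the joint law of the locations and the field. Bounds on all moments under this law survive both the return to $n$ locations and conditioning on the locations. The random design therefore needs no separate analysis.

Third, Stein's method reduces each Gaussian approximation to a crude third-moment bound and the concentration of a sum of local matrices. The bootstrap covariance is also such a sum, so one inequality serves throughout.

The tools behind the last two observations are classical. Poissonization goes back to Kac (1949), and Poisson-sampled fields were studied by Karr (1986). Splitting a sum into independent classes is standard (e.g. Janson, 2004). Our Stein lemma combines the local expansion of Bolthausen (1982) with the interpolation and smoothing used by Chatterjee (2005), Röllin (2013) and Chernozhukov et al. (2013). Beyond textbook facts, the proof quotes only the inequalities of Rosenthal and Nazarov.

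Sections 2 and 3 recall the setting and the procedures, Section 4 states the results, and Section 5 concludes. The complete proof is in Sections A and B. Section C, which that proof does not use, treats the weaker mixing assumption.

**Notation.** For a vector or matrix, $\|\cdot\|$ is the largest absolute entry. Distances between sets are taken in $\ell^1$, $|E|$ is the volume of $E$, and $\mathcal A$ is the class of closed rectangles in $\mathbb R^p$. We write $\|X\|_{\psi_1}=\inf\{a>0:\mathrm Ee^{|X|/a}\le2\}$. The subscripts $\cdot|\mathbf s$ and $\cdot|\mathbf s,\mathbf Y$ indicate conditioning on the locations and on all the data. Constants do not depend on $n$, and $n$ is taken large.

## 2. Problem description and sampling design

### 2.1 Problem description

Let $\mathbf Y(\mathbf u)=\mathbf X(\mathbf u)+\boldsymbol\Upsilon(\mathbf u)$, $\mathbf u\in\mathbb R^d$, be a measurable random field with values in $\mathbb R^p$, $p\ge2$. Here $\mathbf X$ is strictly stationary with mean $\boldsymbol\mu$, and $\boldsymbol\Upsilon$ is a centered perturbation. Both may change with $n$. We observe $\mathbf Y$ at $\mathbf s_1,\dots,\mathbf s_n\in R_\lambda=\lambda R_0$ and study

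$$\mathbf T=\lambda^{d/2}(\bar{\mathbf Y}-\boldsymbol\mu),\qquad \bar{\mathbf Y}=n^{-1}\sum_{i=1}^n\mathbf Y(\mathbf s_i).$$

Put $\nu=n/\lambda^d$, $\Sigma(\mathbf h)=(\sigma_{ij}(\mathbf h))=\operatorname{Cov}(\mathbf X(\mathbf 0),\mathbf X(\mathbf h))$ and

$$\Xi=\int_{\mathbb R^d}\Sigma(\mathbf h)\,d\mathbf h+\nu^{-1}\Sigma(\mathbf 0).$$

### 2.2 The sampling design

The prototype $R_0$ is a bounded Borel neighborhood of the origin with volume one. As $a\downarrow0$, only $\mathcal O(a^{1-d})$ of the cubes $a(\mathbf i+[0,1]^d)$, $\mathbf i\in\mathbb Z^d$, meet both $R_0$ and its complement.

If $\mathbf u\in R_0$ and $\mathbf u+\mathbf x\notin R_0$, the two points lie in touching grid cubes of side $\|\mathbf x\|$, and one of these cubes meets both sets. Hence

$$1-|R_0\cap(R_0-\mathbf x)|\le C\min(1,\|\mathbf x\|).\tag{2.1}$$

## 3. Methodology

Fix a subsample size $b=o(\lambda)$ and let $\delta=(\lambda-b)/(\lceil\lambda\rceil-1)$. Enumerate $\delta\mathbb Z^d\cap(\lambda-b)R_0$ as $\mathbf c_1,\dots,\mathbf c_N$. Then $\delta\to1$ and $N\asymp\lambda^d$. As in LZ, the windows $R_b(k)=\mathbf c_k+bR_0$ are taken to lie in $R_\lambda$, which is automatic for convex $R_0$.

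Let $n_k$ and $\bar{\mathbf Y}_k$ be the number and the mean of the observations in $R_b(k)$, and set

$$\hat{\mathbf T}_k=(n_k/\nu)^{1/2}(\bar{\mathbf Y}_k-\bar{\mathbf Y}),\qquad \tilde{\mathbf T}=N^{-1}\sum_{k=1}^N\hat{\mathbf T}_k.$$

The SMSB and SESB statistics are

$$\mathbf T^*=N^{-1/2}\sum_{k=1}^Ne_k\hat{\mathbf T}_k,\qquad \mathbf T^\circ=N^{-1/2}\sum_{k=1}^N(\mathbf T_k^\circ-\tilde{\mathbf T}).$$

The $e_k$ are i.i.d. with mean zero and variance one, and are independent of the data. Each is the sum of a centered, possibly degenerate, normal variable and an independent variable bounded by 3. The $\mathbf T_k^\circ$ are drawn with replacement from $\hat{\mathbf T}_1,\dots,\hat{\mathbf T}_N$. The two bootstrap covariance matrices are

$$\Xi^*=N^{-1}\sum_k\hat{\mathbf T}_k\hat{\mathbf T}_k^\top,\qquad \Xi^\circ=\Xi^*-\tilde{\mathbf T}\tilde{\mathbf T}^\top.$$

The symbol $\dagger$ stands for either $*$ or $\circ$.

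## 4. Theoretical validity

### 4.1 Assumptions

Let $\check\beta(E,F)$ be the β-mixing coefficient between the restrictions of $\mathbf X$ to $E$ and $F$. For finite sets, it is the total variation distance between their joint law and the product of their laws. Following LZ, let $\beta(a;v)$ be the supremum of $\check\beta(E,F)$ over sets of volume at most $v$ at distance at least $a$. Nothing below changes if the sets must be finite disjoint unions of cubes, as in Kurisu et al. (2024).

**Assumption 1** (Conditions on $\mathbf X$).

(a) $\max_j\sigma_{jj}(\mathbf 0)\le C$ and $\min_j\int\sigma_{jj}(\mathbf h)\,d\mathbf h\ge c>0$.

(b) $\beta(a;v)\le Ka^{-\eta}\beta_2(v)$ for all $a,v>0$, where $K>0$ and $\eta>1$ are constants and $\beta_2$ is a fixed positive non-decreasing function.

(c) $\max_j\|X_j(\mathbf 0)\|_{\psi_1}\le D_n$, where $D_n\ge1$.

**Assumption 2** (Condition on $\boldsymbol\Upsilon$). The variable $\Upsilon_{\max}=\sup_{\mathbf u\in R_\lambda}\|\boldsymbol\Upsilon(\mathbf u)\|$ satisfies $\mathrm E\Upsilon_{\max}^2=\mathcal O(\lambda^{-2d-2}\log^2\lambda)$.

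**Assumption 3** (Condition on the locations). The $\mathbf s_i$ are i.i.d. and independent of $(\mathbf X,\boldsymbol\Upsilon)$. Their density satisfies $\lambda^df=1+\mathcal O(\log\lambda/\lambda)$ uniformly on $R_\lambda$.

Let $\varepsilon=n^{-c_1}$ for a constant $c_1\in(0,1/2)$, and let $\mathcal U=\log\lambda/\lambda+b^{-\min(1,d/2)}$.

**Assumption 4.**

(a) $\nu\to\Delta\in(0,\infty]$, $D_n\log n/b^{d/4}\to0$ and $\mathcal U\log^2p=\mathcal O(\varepsilon)$.

(b) There are $\lambda_1,\lambda_2\to\infty$ with $\lambda_2=o(\lambda_1)$, $\lambda_1=o(\lambda)$, $(\lambda/\lambda_1)^d\lambda_2^{-\eta}\beta_2(\lambda^d)\to0$ and

$$\max\left\{\frac{b^{d/2}}{\lambda^{d/2}},\ \sqrt{\frac{\lambda_2D_n\log n}{\lambda_1}},\ \frac{\lambda_1^{3d/2}D_n^2\log^2n}{\lambda^{d/2}}\right\}=\mathcal O(\varepsilon).$$

(c) With $\rho_2(\mathbf h)=C\prod_{l=1}^d\min(1,h_l^{-2})$, we have $|\sigma_{jj}(\mathbf h)|\le\rho_2(\mathbf h)$. Every fourth-order cumulant of $\mathbf X$ at $(\mathbf 0,\mathbf h_1,\mathbf h_2,\mathbf h_3)$ is at most $\prod_{l=1}^3\rho_2(\mathbf h_l)$ in absolute value.

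All four assumptions are among the hypotheses of Theorem 2 of LZ. Their remaining hypotheses, including their Assumptions 2(b) and 4(b), are not needed.

### 4.2 Main results

We begin with the structural consequence of the mixing assumption.

**Lemma 1.** *Under Assumption 1(b), there is a constant $m$ such that the restrictions of $\mathbf X$ to any two finite sets at distance at least $m$ are independent.*

*Proof.* See Section A.1. □

Conversely, every $m$-dependent field satisfies Assumption 1(b) with $K=m^\eta$ and $\beta_2=1$. Finite range is thus an equivalent form of that assumption.

For the main theorem, Assumption 4 can be reduced to the following condition.

**Condition (R)** $\lambda^d=\mathcal O(n)$, $D_n=\mathcal O(b^{d/2})$, $\mathcal U+(b/\lambda)^{d/2}=\mathcal O(\varepsilon)$ and $D_n^3\lambda^{-d/2}=\mathcal O(\varepsilon^2)$.

Assumption 4 implies Condition (R). The first three requirements are immediate. For the last, multiply the bounds $D_n=\mathcal O(\varepsilon^2\lambda_1)$ and $\lambda_1D_n^2\lambda^{-d/2}=\mathcal O(\varepsilon)$ given by part (b).

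**Theorem 1.** *Let $p=\mathcal O(n^\iota)$ for some $\iota>0$, and let Assumptions 1–3 and Condition (R) hold. Fix $0<\kappa<c_1/3$. For almost every sequence of designs, with $\mathrm P_{\cdot|\mathbf s}$-probability $1-\mathcal O(\lambda^{-d})$,*

(i) $\sup_{A\in\mathcal A}|\mathrm P_{\cdot|\mathbf s,\mathbf Y}(\mathbf T^*\in A)-\mathrm P_{\cdot|\mathbf s}(\mathbf T\in A)|=\mathcal O(n^{-\kappa})$;

(ii) $\sup_{A\in\mathcal A}|\mathrm P_{\cdot|\mathbf s,\mathbf Y}(\mathbf T^\circ\in A)-\mathrm P_{\cdot|\mathbf s}(\mathbf T\in A)|=\mathcal O(n^{-\kappa})$.

*Proof.* See Section B.1. □

**Remark 1.** Theorem 2 of LZ bounds the same suprema by

$$\mathcal O(n^{-c_1/4})+\mathcal O(n^{-(c_2/6\wedge\varsigma)})+\mathcal O(\mathcal W)$$

with probability $1-\mathcal O(n^{-c_1/6})-\mathcal O(\mathcal W)$. Here $\mathcal W=(\lambda/\lambda_1)^d\beta(\lambda_2;\lambda^d)$, and $c_2,\varsigma>0$ come from their additional hypotheses. Since $\lambda^{-d}=\mathcal O(n^{-4c_1})$, their theorem follows from Theorem 1 with $\kappa=c_1/4$.

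The studentized version, Theorem 3 of LZ, comes from the same argument.

**Corollary 1.** *Under the conditions of Theorem 1, its conclusions hold with $\mathbf T^\dagger$ and $\mathbf T$ both multiplied by $\operatorname{diag}(\Xi^\dagger)^{-1/2}$.*

*Proof.* See Section B.2. □

One may wish to weaken Assumption 1(b) so that the argument for Lemma 1 no longer applies. The next result keeps only two of its consequences:

$$\check\beta(\{\mathbf 0\},\{\mathbf h\})\le C\|\mathbf h\|^{-\eta},\qquad \check\beta(E,F)\le K\beta_2(\lambda^d)\operatorname{dist}(E,F)^{-\eta}\ \text{ for finite }E,F\subset R_\lambda.\tag{4.1}$$

**Theorem 2.** *Let $p=\mathcal O(n^\iota)$ for some $\iota>0$, and let Assumptions 1–4 hold with the inequality in Assumption 1(b) replaced by (4.1). Fix $0<\kappa<c_1/3$. For almost every sequence of designs, (i) and (ii) of Theorem 1 hold with $\mathrm P_{\cdot|\mathbf s}$-probability $1-\mathcal O(n^{-2c_1})$.*

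*Proof.* See Section C. □

## 5. Concluding remarks

Under the hypotheses of LZ, the block lengths $\lambda_1$ and $\lambda_2$ serve only to limit the growth of $D_n$. The cumulant bounds and the restriction $\iota\le(\eta-1)/5$ can be dropped. Theorem 2 also implies the theorem of LZ, so the validity of the two bootstraps does not hinge on finite range. We do not claim that the exponent $c_1/3$ is optimal.

## Supplementary Materials

Throughout, we take $\boldsymbol\mu=\mathbf 0$; centering changes $D_n$ by at most a constant factor. We use two classical inequalities.

*Rosenthal's inequality* (Rosenthal, 1970). For independent real $\zeta_1,\dots,\zeta_J$ and $r\ge2$,

$$\Big\|\sum_i(\zeta_i-\mathrm E\zeta_i)\Big\|_{L^r}\le C_r\Big(J^{1/2}\max_i\|\zeta_i\|_{L^2}+J^{1/r}\max_i\|\zeta_i\|_{L^r}\Big).$$

*Nazarov's inequality* (Chernozhukov et al., 2017b, Theorem 1). Let $\mathbf Z$ be centered Gaussian in $\mathbb R^p$ with all variances at least $c>0$. For $\mathbf y\in\mathbb R^p$ and $a>0$, with coordinatewise inequalities,

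$$\mathrm P(\mathbf Z\le\mathbf y+a)-\mathrm P(\mathbf Z\le\mathbf y)\le ac^{-1/2}(\sqrt{2\log p}+2).$$

## A. Three lemmas

### A.1 Proof of Lemma 1

A finite set can be covered by disjoint cubes of arbitrarily small side. Hence, for all finite $E$ and $F$,

$$\check\beta(E,F)\le K\beta_2(1)\operatorname{dist}(E,F)^{-\eta}.\tag{A.1}$$

Choose $m$ with $K\beta_2(1)m^{-\eta}\le1/2$, and let $\operatorname{dist}(E,F)\ge m$. Let $P$ be the joint law of the restrictions of $\mathbf X$ to $E$ and $F$, and let $Q$ be the product of their laws.

Fix $k$, and put $E'=\bigcup_{i=1}^k(E+i\mathbf u)$ and $F'=\bigcup_{i=1}^k(F+i\mathbf u)$. Let $\|\mathbf u\|\to\infty$. By stationarity and $k-1$ applications of (A.1), the joint law of the restrictions to $E'$ and $F'$ tends to $P^{\otimes k}$ in total variation. The product of their laws therefore tends to $Q^{\otimes k}$.

Eventually $\operatorname{dist}(E',F')\ge m$, so (A.1) gives $d_{\rm TV}(P^{\otimes k},Q^{\otimes k})\le1/2$ for every $k$. If $P\ne Q$, this distance would tend to one by the law of large numbers. Thus $P=Q$. □

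### A.2 Moments of local sums

For a deterministic $a>0$, write $\zeta\prec a$ if the $L^r$ norm of $\|\zeta\|$ is at most $C_{r,\tau}n^\tau a$ for all $r\ge1$ and $\tau>0$, uniformly in any suppressed indices. This is a moment form of the stochastic domination notation of Erdős et al. (2013). The relation is preserved by sums, products and conditional expectations. Taking $r$ large gives three further rules.

1. It is preserved by maxima over polynomially many indices, since $J$ indices cost a factor $J^{1/r}$. In particular, it can be checked entry by entry.

2. Call a Poisson process of locations with intensity $nf$, independent of the field, the *Poisson design*. Denote its expectation by $\mathrm E_0$, and keep $\nu=n/\lambda^d$. It has exactly $n$ points with probability at least $1/(e\sqrt n)$, and given this event it is the original design. Hence a bound $\zeta\prec a$ under the Poisson design also holds under the original design, since the cost is $(e\sqrt n)^{1/r}$.

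3. If $\zeta\prec a$, then $\{\|\zeta\|>n^\tau a\}$ has probability $\mathcal O(n^{-k})$ for all $k,\tau>0$. By Markov's inequality and the Borel–Cantelli lemma, any event this rare has $\mathrm P_{\cdot|\mathbf s}$-probability $\mathcal O(1/n)$ almost surely. Likewise, almost surely $\mathrm E_{\cdot|\mathbf s}\|\zeta\|\le n^\tau a$ for large $n$.

**Lemma 2.** *Consider the Poisson design under Assumption 1(b), with $1\le\ell\le a\le\lambda$ and $\lambda^d=\mathcal O(n)$. Let $I\subset\delta\mathbb Z^d$ have diameter $\mathcal O(a)$. For $\mathbf c\in I$, let $\zeta_{\mathbf c}\prec B$ be a real function of the pairs $(\mathbf s_i,\mathbf X(\mathbf s_i))$ with $\|\mathbf s_i-\mathbf c\|\le C\ell$. Then*

$$a^{-d}\sum_{\mathbf c\in I}(\zeta_{\mathbf c}-\mathrm E_0\zeta_{\mathbf c})\prec(\ell/a)^{d/2}\max_{\mathbf c}\|\zeta_{\mathbf c}\|_{L^2}+(\ell/a)^dB.$$

*Proof.* Sort $\mathbf c/\delta$ by its residue modulo a large constant multiple of $\lceil\ell\rceil$. This gives $\mathcal O(\ell^d)$ classes of size $\mathcal O((a/\ell)^d)$, and the neighborhoods within a class are at distance at least $m$.

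Given the locations, the variables in a class are independent by Lemma 1. Their conditional laws depend on disjoint parts of the Poisson process, so they are also independent unconditionally. Apply Rosenthal's inequality with large $r$ to each class and add the results. □

### A.3 Gaussian approximation

**Lemma 3.** *Let $\mathbf S=\sum_z\boldsymbol\xi_z$ be a finite sum of centered random vectors in $\mathbb R^p$. Suppose that $\boldsymbol\xi_z$ is independent of $\mathbf S-\boldsymbol\omega_z$ for each $z$, where $\boldsymbol\xi_z$ and $\boldsymbol\omega_z$ have finite third moments. Let $\mathbf Z\sim N(\mathbf 0,\Xi)$ with $\min_j\Xi_{jj}\ge c$. If a random vector $\mathbf R$ and a number $t>0$ satisfy*

$$\mathrm E\|\mathbf R\|\le t^2,\qquad \mathrm E\Big\|\sum_z\boldsymbol\xi_z\boldsymbol\omega_z^\top-\Xi\Big\|\le t^3,\qquad \mathrm E\sum_z\|\boldsymbol\xi_z\|\|\boldsymbol\omega_z\|^2\le t^4,$$

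*then $\sup_{A\in\mathcal A}|\mathrm P(\mathbf S+\mathbf R\in A)-\mathrm P(\mathbf Z\in A)|\le Ct\log^{3/2}p$, where $C$ depends only on $c$.*

*Proof.* After replacing every vector $\mathbf x$ by $(\mathbf x,-\mathbf x)$, it suffices to consider $A=\{\mathbf x\le\mathbf y\}$. Fix a smooth $g:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. Put

$$\varphi(\mathbf x)=g\Big(\log\Big\{p^{-1}\sum_je^{(x_j-y_j)/t}\Big\}\Big).$$

Then $\mathbb I\{\mathbf x\le\mathbf y\}\le\varphi(\mathbf x)\le\mathbb I\{\mathbf x\le\mathbf y+t\log(ep)\}$. The argument of $g$ has gradient $\boldsymbol\pi/t$, where $\boldsymbol\pi$ is a probability vector with $\partial_l\pi_j=\pi_j(\mathbb I\{j=l\}-\pi_l)/t$. So for $k\le3$, the absolute values of the $k$th-order partial derivatives of $\varphi$ sum to at most $Ct^{-k}$.

Take $\mathbf Z$ independent of everything else, and let $\mathbf W=\mathbf S\sin\theta+\mathbf Z\cos\theta$. Independence gives $\mathrm E\,\boldsymbol\xi_z^\top\nabla\varphi(\mathbf W-\boldsymbol\omega_z\sin\theta)=0$. Expanding this gradient around $\mathbf W$, and integrating by parts in $\mathbf Z$, we obtain

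$$\begin{aligned}\frac{d}{d\theta}\mathrm E\varphi(\mathbf W)&=\mathrm E(\mathbf S\cos\theta-\mathbf Z\sin\theta)^\top\nabla\varphi(\mathbf W)\\&=\sin\theta\cos\theta\ \mathrm E\Big\langle\sum_z\boldsymbol\xi_z\boldsymbol\omega_z^\top-\Xi,\ \nabla^2\varphi(\mathbf W)\Big\rangle+\mathcal O\Big(t^{-3}\,\mathrm E\sum_z\|\boldsymbol\xi_z\|\|\boldsymbol\omega_z\|^2\Big).\end{aligned}$$

Both terms are $\mathcal O(t)$, and so is $\mathrm E|\varphi(\mathbf S+\mathbf R)-\varphi(\mathbf S)|$. Integrating over $0\le\theta\le\pi/2$ gives $|\mathrm E\varphi(\mathbf S+\mathbf R)-\mathrm E\varphi(\mathbf Z)|\le Ct$. Use this at $\mathbf y$ and at $\mathbf y-t\log(ep)$, and apply Nazarov's inequality. □

## B. Proofs of Theorem 1 and Corollary 1

### B.1 Proof of Theorem 1

Fix $0<\gamma<c_1/3-\kappa$ and let $t=n^\gamma\varepsilon^{1/3}$, so that $t\log^{3/2}n=\mathcal O(n^{-\kappa})$. We apply Lemma 3 with this $t$ and the same $\mathbf Z\sim N(\mathbf 0,\Xi)$ to $\mathbf T$, $\mathbf T^*$ and $\mathbf T^\circ$. In Steps 1–3, each bound written with $\prec$ is proved under the Poisson design and transferred by rule 2.

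*Step 1 (Window sums).* Let $n(E)$ count the locations in $E$, and define

$$\mathbf V(E)=\nu^{-1}\sum_{\mathbf s_i\in E}\mathbf X(\mathbf s_i),\qquad \mathbf S=\frac{\mathbf V(R_\lambda)}{\lambda^{d/2}},\qquad \mathbf S_k=\frac{\mathbf V(R_b(k))}{b^{d/2}},\qquad w_k=\frac{n_k}{\nu b^d}.$$

Minkowski's inequality, applied given the locations, yields $\|V_j(E)\|_{L^r}\le\|n(E)/\nu\|_{L^r}\|X_j(\mathbf 0)\|_{L^r}$. If $E$ has bounded diameter, then $n(E)$ is Poisson with mean $\mathcal O(\nu)$. Since $\nu$ is bounded below, such sets satisfy

$$n(E)/\nu\prec1,\qquad \|V_j(E)\|_{L^2}=\mathcal O(1),\qquad \mathbf V(E)\prec D_n.\tag{B.1}$$

Cut $R_\lambda$ and $R_b(k)$ along the cells $Q_{\mathbf c}=\mathbf c+[0,\delta)^d$, $\mathbf c\in\delta\mathbb Z^d$. Apply Lemma 2 with $\ell=1$ and $a=\lambda$ or $b$. As $D_n=\mathcal O(b^{d/2})$, $b^{-d/2}=\mathcal O(\varepsilon)$ and $\mathrm E_0w_k=1+\mathcal O(\varepsilon)$, we get

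$$\mathbf S\prec1,\qquad \max_k\|\mathbf S_k\|\prec1,\qquad \max_k|w_k-1|\prec\varepsilon.\tag{B.2}$$

The entries of $\Sigma(\mathbf h)$ are bounded, and by Lemma 1 they vanish for $\|\mathbf h\|\ge m$. Let $E\subset R_\lambda$ be a translate of $aR_0$ with $a\in\{b,\lambda\}$. The second-moment formula for Poisson sums, Assumption 3 and (2.1) give

$$\begin{aligned}a^{-d}\,\mathrm E_0\mathbf V(E)\mathbf V(E)^\top&=\nu^{-1}\Sigma(\mathbf 0)+\int|R_0\cap(R_0-\mathbf h/a)|\,\Sigma(\mathbf h)\,d\mathbf h+\mathcal O(\log\lambda/\lambda)\\&=\Xi+\mathcal O(\varepsilon).\end{aligned}\tag{B.3}$$

The same formula with constant intensity $\nu$ and $a\to\infty$ shows that $\Xi$ is a covariance matrix. Its entries are bounded, and its diagonal entries are at least $c$.

*Step 2 (The sample mean).* For each cell meeting $R_\lambda$, let $Q_{\mathbf c}^+$ be its $m$-neighborhood, and put

$$\boldsymbol\xi_{\mathbf c}=\lambda^{-d/2}\mathbf V(Q_{\mathbf c}),\qquad \boldsymbol\omega_{\mathbf c}=\lambda^{-d/2}\mathbf V(Q_{\mathbf c}^+).$$

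Given the locations, $\boldsymbol\xi_{\mathbf c}$ is centered and independent of $\mathbf S-\boldsymbol\omega_{\mathbf c}$. Hence $\mathrm E_0\sum_{\mathbf c}\boldsymbol\xi_{\mathbf c}\boldsymbol\omega_{\mathbf c}^\top=\mathrm E_0\mathbf S\mathbf S^\top=\Xi+\mathcal O(\varepsilon)$. By (B.1) and Lemma 2 with $\ell=1$ and $a=\lambda$,

$$\sum_{\mathbf c}\boldsymbol\xi_{\mathbf c}\boldsymbol\omega_{\mathbf c}^\top-\Xi\prec\varepsilon+D_n^2\lambda^{-d/2}=\mathcal O(\varepsilon),\qquad \sum_{\mathbf c}\|\boldsymbol\xi_{\mathbf c}\|\|\boldsymbol\omega_{\mathbf c}\|^2\prec D_n^3\lambda^{-d/2}=\mathcal O(\varepsilon^2).$$

Under the original design, $\mathbf T=\mathbf S+\mathbf R$ with $\mathrm E_{\cdot|\mathbf s}\|\mathbf R\|\le\lambda^{d/2}\mathrm E\Upsilon_{\max}=\mathcal O(\varepsilon^2)$. By rule 3, Lemma 3 almost surely applies under $\mathrm P_{\cdot|\mathbf s}$ for large $n$. Thus

$$\sup_{A\in\mathcal A}|\mathrm P_{\cdot|\mathbf s}(\mathbf T\in A)-\mathrm P(\mathbf Z\in A)|=\mathcal O(n^{-\kappa}).\tag{B.4}$$

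*Step 3 (The bootstrap covariance).* By (B.2), (B.3) and Lemma 2 with $\ell=b$ and $a=\lambda$,

$$N^{-1}\sum_k\mathbf S_k\prec\varepsilon,\qquad N^{-1}\sum_k\mathbf S_k\mathbf S_k^\top-\Xi\prec\varepsilon.\tag{B.5}$$

Let $G$ be the event that $\lambda^{d/2}\Upsilon_{\max}\le1$ and that each left side in (B.2) and (B.5) has norm at most $n^\gamma$ times its right side. Rule 3 and Assumption 2 give $\mathrm P_{\cdot|\mathbf s}(G^c)=\mathcal O(\lambda^{-d})$ almost surely. On $G$, uniformly in $k$,

$$\begin{aligned}\hat{\mathbf T}_k&=w_k^{-1/2}\mathbf S_k-w_k^{1/2}(b/\lambda)^{d/2}\mathbf S+\mathcal O(b^{d/2}\Upsilon_{\max})\\&=\{1+\mathcal O(n^\gamma\varepsilon)\}\mathbf S_k+\mathcal O(n^\gamma\varepsilon).\end{aligned}$$

Also $\max_jN^{-1}\sum_kS_{kj}^2=\mathcal O(1)$ on $G$, so the Cauchy–Schwarz inequality yields

$$\|\tilde{\mathbf T}\|+\|\Xi^*-\Xi\|+\|\Xi^\circ-\Xi\|=\mathcal O(n^\gamma\varepsilon).\tag{B.6}$$

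*Step 4 (Both bootstraps).* Condition on data in $G$. Then $\mathbf T^\dagger=N^{-1/2}\sum_k\boldsymbol\zeta_k$, where $\boldsymbol\zeta_k$ is $e_k\hat{\mathbf T}_k$ or $\mathbf T_k^\circ-\tilde{\mathbf T}$. Under the bootstrap law these vectors are independent and centered, and $\boldsymbol\zeta_k\prec n^\gamma$ uniformly over $G$. Using Rosenthal's inequality for the first bound,

$$N^{-1}\sum_k\boldsymbol\zeta_k\boldsymbol\zeta_k^\top-\Xi^\dagger\prec n^{2\gamma}N^{-1/2},\qquad N^{-3/2}\sum_k\|\boldsymbol\zeta_k\|^3\prec n^{3\gamma}N^{-1/2}.$$

Since $N^{-1/2}=\mathcal O(\varepsilon^2)$ and (B.6) holds, Lemma 3 applies with $\boldsymbol\xi_k=\boldsymbol\omega_k=N^{-1/2}\boldsymbol\zeta_k$ and $\mathbf R=\mathbf 0$. On $G$, therefore,

$$\sup_{A\in\mathcal A}|\mathrm P_{\cdot|\mathbf s,\mathbf Y}(\mathbf T^\dagger\in A)-\mathrm P(\mathbf Z\in A)|=\mathcal O(n^{-\kappa}).\tag{B.7}$$

Combining (B.4) and (B.7) proves the theorem. □

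### B.2 Proof of Corollary 1

Let $\Lambda=\operatorname{diag}(\Xi)^{1/2}\operatorname{diag}(\Xi^\dagger)^{-1/2}$. On $G$, we have $\|\Lambda-I_p\|=\mathcal O(n^\gamma\varepsilon)$ and $\|\mathbf T\|=\mathcal O(n^\gamma)$. Rosenthal's inequality also gives $\mathbf T^\dagger\prec n^\gamma$ under the bootstrap law.

Add $\mathbb I_G(\Lambda-I_p)\mathbf T$ to $\mathbf R$ in Step 2, and take $\mathbf R=(\Lambda-I_p)\mathbf T^\dagger$ in Step 4. Both additions have expected norm $o(t^2)$, and $\mathrm P_{\cdot|\mathbf s}(G^c)=o(t)$. So (B.4) and (B.7) hold for $\Lambda\mathbf T$ and $\Lambda\mathbf T^\dagger$. Finally, the deterministic matrix $\operatorname{diag}(\Xi)^{-1/2}$ maps $\mathcal A$ onto itself. □

## C. Proof of Theorem 2

We keep the notation of Section B.1. Condition (R), the bounds (B.1) and the bound on $w_k$ in (B.2) do not involve Lemma 1, and they remain valid.

*Step 1 (Decoupling).* Assumption 4(b) gives

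$$\lambda_2=\mathcal O(\varepsilon^2\lambda_1),\qquad \lambda_1^3=\mathcal O(\lambda),\qquad \lambda_1^dD_n\lambda^{-d/2}=\mathcal O(\varepsilon^2).\tag{C.1}$$

The limit $(\lambda/\lambda_1)^d\lambda_2^{-\eta}\beta_2(\lambda^d)\to0$ then forces $\lambda_1^{2d-\eta}\to0$, so $\eta>2d$. It also gives $(\lambda/\lambda_1)^d(\varepsilon\lambda_1)^{-\eta}\beta_2(\lambda^d)=\mathcal O(\varepsilon^2)$.

Now take $\mathcal O((\lambda/\lambda_1)^d)$ regions at mutual distance at least $\varepsilon\lambda_1$. Given the locations, we may treat the sampled values of $\mathbf X$ in different regions as independent, at a total variation cost of $\mathcal O(\varepsilon^2)$. This follows by applying (4.1) to one region at a time, as in Yu (1994). We call this replacement *decoupling*.

*Step 2 (Moments).* Let $\chi$ be the law of $(X_i(\mathbf 0),X_j(\mathbf h))$ minus the product of its marginals. Its positive and negative parts have mass at most $\beta=C\|\mathbf h\|^{-\eta}$. The negative part is dominated by the product law, and fourth moments are bounded by Assumption 4(c). Hence $\int x^2y^2\,d\chi^-\le C\beta^{1/2}$. The cumulant bound gives $\int x^2y^2\,d\chi\le2\sigma_{ij}(\mathbf h)^2+C\|\mathbf h\|^{-4}$. By the Cauchy–Schwarz inequality,

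$$\sigma_{ij}(\mathbf h)^2\le2\beta\int x^2y^2\,d|\chi|\le4\beta\,\sigma_{ij}(\mathbf h)^2+C\beta\|\mathbf h\|^{-4}+C\beta^{3/2}.$$

As $\eta>2d$, it follows that $\|\Sigma(\mathbf h)\|\le C(1+\|\mathbf h\|)^{-\alpha}$ for some $\alpha>d+\min(1,d/2)$. The boundary error in (B.3) is thus $\mathcal O(a^{-\min(1,d/2)})$. So (B.3) remains true, and it also holds for cubes in $R_\lambda$ of side $a\asymp\lambda_1$.

Next, let $\bar w=\max_{\mathbf c}n(Q_{\mathbf c})/\nu\prec1$. Then $\sum_i\rho_2(\mathbf s_i-\mathbf u)\le C\nu\bar w$ for all $\mathbf u$. If $E$ meets $\mathcal O(v)$ cells, where $v\ge1$, expanding in cumulants gives

$$\mathrm E_{\cdot|\mathbf s}V_j(E)^4\le C\bar w^4v^2\prec v^2.\tag{C.2}$$

*Step 3 (A substitute for Lemma 2).* Write $\zeta\preceq a$ if, for each $\tau>0$, almost surely $\mathrm P_{\cdot|\mathbf s}(\|\zeta\|>n^\tau a)=\mathcal O(\varepsilon^2)$ under the original design. Cover $R_\lambda$ by grid cubes $Q$ of side $\ell\in[\lambda_1,\lambda]$. Let $\zeta_Q$ be arrays with polynomially many entries, determined by the pairs $(\mathbf s_i,\mathbf X(\mathbf s_i))$ within distance $C\ell$ of $Q$. We claim that

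$$\max_Q\|\zeta_Q\|\preceq a\ \text{ and }\ \sum_Q\mathrm E_0\zeta_Q^2\prec a^2\text{ entrywise}\quad\Longrightarrow\quad\sum_Q(\zeta_Q-\mathrm E_0\zeta_Q)\preceq a.\tag{C.3}$$

Split the cubes into $\mathcal O(1)$ classes whose neighborhoods are $\lambda_1$ apart, and decouple one class. Under the Poisson design its terms are then independent. Put $a'=n^\tau a$. Since $e^x\mathbb I\{x\le1\}\le1+x+x^2$ for all real $x$, the exponential Markov inequality gives, for each entry,

$$\mathrm P\Big(\Big|\sum(\zeta_Q-\mathrm E_0\zeta_Q)\Big|>a'\log^2n,\ \max|\zeta_Q|\le a'\Big)\le2e^{1-\log^2n}.$$

A union bound, the arguments of rules 2 and 3, and the decoupling cost prove (C.3).

Consider polynomially many sets $E$, each meeting $\mathcal O(v)$ cells. Apply (C.3) with $\ell=\lambda_1$ and $\zeta_Q=(\mathbf V(E\cap Q))_E$. By (B.1) and (C.2),

$$\max_E\|\mathbf V(E)\|\preceq v^{1/2}+\min(v,\lambda_1^d)D_n.\tag{C.4}$$

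In particular, $\mathbf S\preceq1$ and $\max_k\|\mathbf S_k\|\preceq M:=1+\min(b,\lambda_1)^dD_nb^{-d/2}$.

Now take $\ell=\max(b,\lambda_1)$. By (C.1) and Condition (R), $M(\ell/\lambda)^{d/2}=\mathcal O(\varepsilon)$. For $\zeta_Q=N^{-1}\sum_{\mathbf c_k\in Q}(\mathbf S_k,\mathbf S_k\mathbf S_k^\top)$ we have $\max_Q\|\zeta_Q\|\preceq M^2(\ell/\lambda)^d$, and (C.2) gives $\sum_Q\mathrm E_0\zeta_Q^2\prec(\ell/\lambda)^d$. So (C.3) yields (B.5) with $\preceq$ in place of $\prec$. As in Step 3 of Section B.1, both (B.6) and $\max_k\|\hat{\mathbf T}_k\|=\mathcal O(n^\gamma M)$ then hold with $\mathrm P_{\cdot|\mathbf s}$-probability $1-\mathcal O(\varepsilon^2)$.

*Step 4 (Gaussian approximation).* We use Proposition 2.1 of Chernozhukov et al. (2017a), in the following normalization. Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_J$ be independent and centered. Suppose that for all $j$ and $z$,

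$$\sum_z\mathrm E\xi_{zj}^2\ge c/2,\qquad \sum_z\mathrm E|\xi_{zj}|^{2+k}\le B^k\ \ (k=1,2),\qquad \|\xi_{zj}\|_{\psi_1}\le B,$$

where $B\ge J^{-1/2}$. Then, over rectangles, their sum is within $C\{B^2\log^7(pJ)\}^{1/6}$ of the centered Gaussian law with the same covariance.

Suppose that $J=\mathcal O(n)$ and

$$\max_{z,j}\|\xi_{zj}\|_{\psi_1}\le t^3,\qquad \Big\|\sum_z\operatorname{Var}(\boldsymbol\xi_z)-\Xi\Big\|\le t^3.\tag{C.5}$$

Splitting the moments at a large multiple of $t^3\log n$ shows that $B=Ct^3\log n$ is admissible. The proof of Lemma 3, with integration by parts in both vectors, compares the resulting Gaussian vector with $\mathbf Z$. Thus (C.5) places the sum within $\mathcal O(t\log^{3/2}n)$ of $\mathbf Z$ over rectangles.

On the event found in Step 3, the bootstrap summands have $\psi_1$-norms $\mathcal O(n^\gamma M\lambda^{-d/2})=\mathcal O(n^\gamma\varepsilon)$. Together with (B.6), this verifies (C.5) and proves (B.7).

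For $\mathbf T$, shrink each grid cube of side $\lambda_1$ contained in $R_\lambda$ to a concentric cube $B_z$ of side $(1-\varepsilon)\lambda_1$. Put $\boldsymbol\xi_z=\lambda^{-d/2}\mathbf V(B_z)$. By (C.1) and the boundary condition, the rest of $R_\lambda$ meets $\mathcal O(\varepsilon\lambda^d)$ cells. Hence (C.4) and Assumption 2 give $\mathbf T-\sum_z\boldsymbol\xi_z\preceq\varepsilon^{1/2}$.

Given the locations, $\|\xi_{zj}\|_{\psi_1}\le C\bar w\lambda_1^dD_n\lambda^{-d/2}\prec\varepsilon^2$. Under the Poisson design, the matrices $\operatorname{Var}_{\cdot|\mathbf s}(\boldsymbol\xi_z)$ are independent. They are $\prec(\lambda_1/\lambda)^d$ by (C.2), and their means sum to $\Xi+\mathcal O(\varepsilon)$ by (B.3). Rosenthal's inequality gives $\sum_z\operatorname{Var}_{\cdot|\mathbf s}(\boldsymbol\xi_z)-\Xi\prec\varepsilon$.

By rules 2 and 3, the decoupled $\boldsymbol\xi_z$ therefore satisfy (C.5) under $\mathrm P_{\cdot|\mathbf s}$, almost surely for large $n$. Decoupling costs $\mathcal O(\varepsilon^2)$, and Nazarov's inequality absorbs the remainder $\mathbf T-\sum_z\boldsymbol\xi_z$. This proves (B.4) and hence the theorem. □
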